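# Variance-Adaptive Regret Bounds for Linear Adversarial MDPs at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear Markov decision processes (MDPs) with adversarial losses, bandit feedback and unknown transitions. The best known regret over $K$ episodes is $\mathrm{poly}(d,H)\sqrt K$, where $d$ is the feature dimension and $H$ is the horizon. These bounds miss the lower bound by several powers of $d$ and $H$, and they do not improve on easy instances.

We give a polynomial-time algorithm with regret $\tilde O(d\sqrt{H\mathcal W}+\mathrm{poly}(d,H))$. Here $\mathcal W\le 2H^2K$ adds the variance caused by the transitions to the variation of the losses around the best slowly moving predictor. The bound holds with high probability against an adaptive adversary. It requires no simulator, no exploratory assumption and no knowledge of $\mathcal W$. It implies the minimax rate $d\sqrt{H^3K}$, the small-loss rate $dH\sqrt{L^*}$, and quadratic-variation and path-length bounds. The coefficient $d\sqrt H$ is optimal up to logarithms.

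## 1 Introduction

A reinforcement learning agent often faces a large state space and losses that change over time, possibly in response to its own behaviour. The linear adversarial MDP captures both difficulties. Transitions and losses are linear in a known feature map, an adversary picks the loss of each episode, and the agent sees losses only along its own trajectory.

Kong et al. (2023) treated this problem as a linear bandit over policies. Under an exploratory assumption they obtained regret $\tilde O(d^{7/5}H^{12/5}K^{4/5})$, or $\tilde O(dH^{5/2}\sqrt K)$ with a simulator. Liu, Wei and Zimmert (2024) reached $\sqrt K$ regret with neither aid. Liu, Wei and Zhou (2026) and Kulkarni et al. (2026) then did so in polynomial time.

Two gaps remain. The simulator-free bounds are far above the lower bound $\Omega(d\sqrt{H^3K})$ of Zhou et al. (2021). They also grow like $\sqrt K$ even when the transitions are nearly deterministic and the losses barely change.

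This paper closes both gaps with one algorithm. It holds a randomized *base policy* fixed for long periods, so that this policy can be evaluated accurately. Meanwhile it follows the adversary by placing small *bets* on the policy's randomization. If the adversary forces many changes of the base policy, the bets earn so much that the regret becomes negative and the algorithm can restart. Our contributions are the following.

- We prove the regret bound $\tilde O(d\sqrt{H\mathcal W}+\mathrm{poly}(d,H))$, with $\mathcal W$ defined in (1). To our knowledge this is the first bound for the problem that adapts to transition variance, loss variation and path length.
- The same bound gives leading terms $d\sqrt{H^3K}$ and $dH\sqrt{L^*}$, where $L^*$ is the total loss of the best policy. The first is smaller by a factor $d^2H^{5/2}$ than the best polynomial-time bound in Table 1. It is smaller by a factor $H$ than the bound that Kong et al. obtain with a simulator.
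- We show that the leading terms in $\mathcal W$, $K$ and $L^*$ are optimal up to logarithms.

**Table 1.** Leading regret terms for unknown transitions and bandit feedback, without logarithms.

| | Extra assumptions | Adversary | Polynomial time | Regret |
|---|---|---|---|---|
| Kong et al. (2023) | exploratory | adaptive | no | $d^{7/5}H^{12/5}K^{4/5}$ |
| Kong et al. (2023) | exploratory, simulator | adaptive | no | $dH^{5/2}\sqrt K$ |
| Liu, Wei, Zimmert (2024) | none | oblivious | no | $d^{7/2}H^{7/2}\sqrt K$ |
| Liu, Wei, Zhou (2026)¹ | none | oblivious | yes | $d^5H^{9/2}\sqrt K$ |
| Kulkarni et al. (2026) | none | oblivious | yes | $d^3H^4\sqrt K$ |
| **This paper**² | none | adaptive | yes | $d\sqrt{H\mathcal W}\lesssim dH^{3/2}\sqrt K$ |

¹ Uses only the total loss of each episode. ² Has an additive $\mathrm{poly}(d,H)$ term of large degree.

## 2 Related Work

**Linear MDPs.** For fixed losses, Jin et al. (2020) introduced optimistic least-squares value iteration. He et al. (2023) matched the lower bound of Zhou et al. (2021) up to logarithms and an additive $\mathrm{poly}(d,H)$ term. Our worst-case guarantee has the same form.

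**Adversarial losses in MDPs.** In the tabular case, Li and Tsuchiya (2026) attain the minimax rate and Lee et al. (2020) give small-loss bounds. Li, Tsuchiya and Yamanishi (2026) give first-order, second-order and path-length bounds, and show that a transition-dependent term is necessary. Their results are the closest in spirit to ours.

In the linear case, the works in Table 1 build on Neu and Olkhovskaya (2021), Luo et al. (2021), Dai et al. (2023) and Sherman et al. (2023). Olkhovskaya et al. (2023) give data-dependent bounds for linear contextual bandits with a known context distribution.

**Techniques.** We use several existing ideas.

- The base policy follows a perturbed leader (Kalai and Vempala, 2005), analysed by Gaussian smoothing (Abernethy et al., 2014). Wei (2026) applies perturbed leaders to linear bandits.
- Its update propagates increments of a cumulative value function, as in dynamic policy programming (Azar et al., 2012), with the clipped optimism of Jin et al. (2020).
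- Increasing bonuses come from Lee et al. (2020) and Zimmert and Lattimore (2022). Restarting at negative regret comes from Bubeck et al. (2017).
- The estimator is doubly robust (Jiang and Li, 2016) and uses $\ell_1$ Lewis weights (Cohen and Peng, 2015). Like that of Kulkarni et al. (2026), it relies on later episodes to remove bias, by a different mechanism.
- Loss hints come from Rakhlin and Sridharan (2013). Learning them by gradient descent follows Ito (2021).

## 3 Preliminaries

The learner plays $K$ episodes of length $H$ from a fixed state $s_1$. In episode $k$ the adversary chooses losses $\ell_{k,h}$ as a function of the whole past. At the same time the learner chooses a stochastic Markov policy $\pi_k$. The learner then observes its trajectory $(s_{k,h},a_{k,h})_h$ and the losses $y_{k,h}=\ell_{k,h}(s_{k,h},a_{k,h})$.

**Definition 1 (Linear adversarial MDP).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that
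$$P_h(\cdot\mid s,a)=\phi(s,a)^\top\mu_h,\qquad \ell_{k,h}(s,a)=\phi(s,a)^\top\theta_{k,h}\in[0,1].$$
The unknown parameters satisfy $\|\theta_{k,h}\|\le\sqrt d$ and $\|\int f\,d\mu_h\|\le\sqrt d\,\|f\|_\infty$.

The action set may be infinite, provided each set $\phi(s,\mathcal A)$ is compact and minimizers can be selected measurably. We write $\phi_{k,h}=\phi(s_{k,h},a_{k,h})$.

Let $V^\pi_{k,h}(s)$ be the expected loss of $\pi$ in episode $k$ from step $h$ onward, and let $V_k^\pi=V^\pi_{k,1}(s_1)$. Define
$$L^*=\min_\pi\sum_kV_k^\pi,\qquad \mathrm{Reg}(K)=\sum_kV_k^{\pi_k}-L^*.$$

Vectors without a layer index are stacked over $h$, and matrices without one are block diagonal. Quantities at layer $H+1$ are zero. We write $\langle x,x'\rangle_A=x^\top Ax'$ and $\|x\|_A^2=x^\top Ax$.

Let $\Theta=\{u:\|u_h\|\le\sqrt d\text{ for all }h\}$. The *transition variance* of $\pi$ and the *prediction error* of $u\in\Theta$ are
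$$\mathbb V_k(\pi)=\mathbb E_\pi\sum_h\mathrm{Var}\big(V^\pi_{k,h+1}(s_{h+1})\mid s_h,a_h\big),\qquad D_k(u)=\Big(\sum_h|y_{k,h}-\phi_{k,h}^\top u_h|\Big)^2 .$$
Our measure of difficulty is
$$\mathcal W=\sum_k\mathbb V_k(\pi_k)+\min_{u_1,\dots,u_K\in\Theta}\Big\{\sum_kD_k(u_k)+H\sqrt d\sum_{k\ge2}\sum_h\|u_{k,h}-u_{k-1,h}\|\Big\}.\tag{1}$$
By the law of total variance, $\mathbb V_k(\pi)\le\mathbb E_\pi(\sum_h\ell_{k,h})^2\le HV_k^\pi$. Taking $u_k=0$ gives $\mathcal W\le2H^2K$.

## 4 Algorithm

Fix $\delta\in(0,1)$ and set
$$\iota=c_1\log(2dHK/\delta),\qquad \varepsilon=\lceil dH\iota\rceil^{-c_2},\qquad \rho=\varepsilon^{-26},\qquad \sigma_0=\varepsilon^{-42}.$$
The universal integers $c_1$ and then $c_2$ are chosen large enough. The symbols $\lesssim$ and $O(\cdot)$ hide constants independent of $c_1,c_2$.

The symbol $\mathsf p$ denotes a factor $(dH\iota)^{O(1)}$ that may change from line to line. Thus $\mathsf p\sqrt\varepsilon$ can be made smaller than any given constant. Probabilistic lemmas hold on a single event of probability $1-\delta$, described in Appendix A.1.

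Time is divided into *runs*, runs into *epochs*, and epochs into *stages*. A run has a fixed scale $\sigma$, and an epoch has a fixed base policy $\bar\pi$. Stages double in length.

We write $\mathsf E$ for expectation over an episode of $\bar\pi$, whose features are denoted $\phi_h$. We write $\mathbb E_k$ for expectation given the past and $\theta_k$. Each episode receives a weight $\chi_k$. When a stage opens after $n$ episodes of the epoch, we form the empirical mean $\hat{\mathsf E}f=\frac1n\sum_k\chi_kf(\text{episode }k)$ over those episodes.

> **Algorithm 1.** Start with $\sigma=\sigma_0$.
>
> 1. **Start a run.** Set $Q_h=0$ and $S_h=B_h=\sigma^2I$ for all $h$.
> 2. **Start an epoch.** Define $\bar\pi$ by (2). Set $X=0$ and $\tau_h^2=\iota^3(\sigma^2+\sum_k\zeta_{k,h}^2)$, summing over the run so far. Play $\bar\pi$ for $\rho$ warm-up episodes, with $\chi_k=1$ and $\zeta_{k,h}=0$.
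> 3. **For $b=1,2,4,\dots$ open a stage**, with $n=\rho b$ and $\alpha=\varepsilon^{13}/b$. Compute the empirical quantities of Sections 4.1 and 4.2. If a test in (4) fails, end the epoch. Otherwise set $Z=0$ and do the following in each of the next $n$ episodes $k$.
>    - Compute $v_k$ by (7) and set $Y_k=\iota(X+Z+6v_k)$.
>    - Draw $\chi_k$ uniformly from $\{0,2\}$. If $\chi_k=2$, play $\bar\pi$. If $\chi_k=0$, play the bet $Y_k$.
>    - Compute $\zeta_k,\hat q_k$ by (8). Set $X\leftarrow X+\hat q_k$ and $Z\leftarrow(1-\alpha)Z+\hat q_k$.
>    - End the epoch if $\|X\|^2_{\hat\Gamma}\ge\varepsilon\sigma$; we call this a *move*. Also end it if $\sum_{k,h}\zeta_{k,h}^2$ over the epoch reaches $\sigma^2$.
> 4. **When an epoch ends**, apply the update (5) if a stage was opened. Return to step 2 unless the run ends.
> 5. **Ending a run.** The *clock* is $\sum_k\big(D_k(m_k)+\sum_h\zeta_{k,h}^2\big)$ over the run, with $m_k$ from (6). As soon as it reaches $H\sigma^2$, end the epoch and the run, and double $\sigma$. Otherwise end the run after $\varepsilon^{-2}$ moves and keep $\sigma$. Return to step 1.

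Episode $K$ ends the current epoch and run.

### 4.1 Policy Construction

At layer $h$, the base policy draws an independent $\xi_h\sim N(0,I_d)$. It plays the action whose feature $\phi=\phi(s,a)$ minimizes the score
$$Q_h(\phi)-\|\phi\|_{B_h}+\phi^\top S_h^{1/2}\xi_h.\tag{2}$$

Let $G_h(s,x)$ be the expected minimum after $\phi^\top x$ is added to the score. It is concave and smooth in $x$. Put $U_h(s)=G_h(s,0)$. Differentiation and Gaussian integration by parts give
$$\bar\phi_h(s):=\nabla_xG_h(s,0)=\mathsf E[\phi_h\mid s_h=s],\qquad \Gamma_h(s):=-\nabla_x^2G_h(s,0)=-S_h^{-1/2}\mathsf E[\xi_h\phi_h^\top\mid s_h=s]\succeq0.\tag{3}$$
Set $\Gamma_h=\mathsf E\,\Gamma_h(s_h)$ and $\hat\Gamma_h=\hat{\mathsf E}\,\Gamma_h(s_h)$.

To *play the bet* $Y$, choose a layer $j$ uniformly. Then follow (2), but give $\xi_j$ the density $1+\mathrm{clip}_{[-1,1]}(HY_j^\top S_j^{-1/2}\xi_j)$ relative to $N(0,I_d)$. This is a density because the clipped term is odd in $\xi_j$. For each $j$ the resulting policy is Markov.

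When a stage opens, the algorithm tests for each $h$ whether the perturbation and the bonus are large enough:
$$\text{(S)}\quad\hat\Gamma_h+\frac{I}{\sigma b^2}\succeq\sigma S_h^{-1},\qquad\qquad\text{(B)}\quad\bar M_h\succeq\tau_h^2B_h^{-1}.\tag{4}$$
The matrices $\bar M_h,M_h$ and the map $z_h$ are defined in Section 4.2.

If some tests fail, pick one. Let $w$ minimize the quadratic form of its left side subject to $\|w\|_{S_h^{-1}}=1$ for (S), or $\|w\|_{B_h^{-1}}=1$ for (B). The update *enlarges* that matrix by adding $\varepsilon^4ww^\top$. In this case put $\kappa=\varepsilon^4\tau_h$, and otherwise put $\kappa=0$.

Primes denote updated objects. Using the last stage opened, set $C_h=3(H+1-h)\varepsilon^2\sigma b$ and compute, for $h=H,\dots,1$,
$$\begin{aligned}
\hat f_h&=\hat{\mathsf E}[z_h(\phi_h)F_{h+1}(s_{h+1})],\\
g_h(\phi)&=\varepsilon^6\sigma\|\phi\|_{M_h^{-1}}+\mathrm{clip}_{[0,C_{h+1}]}\big(\phi^\top\hat f_h+\varepsilon^5\sigma\|\phi\|_{M_h^{-1}}\big),\\
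Q_h'(\phi)&=Q_h(\phi)+\phi^\top X_h-g_h(\phi),\\
F_h(s)&=U_h(s)+\bar\phi_h(s)^\top X_h-U_h'(s).
\end{aligned}\tag{5}$$
The function $F_h$ is the part of the change in $U_h$ that the linear term misses. The update passes it optimistically to the previous layer.

**Lemma 1.** After each update, with the sum taken over the run so far,
$$U_1'(s_1)\le\min_\pi\sum_kV_k^\pi+2H\sqrt d\,\sigma,\qquad F_1(s_1)\le O(\|X\|_\Gamma^2+\kappa)+\mathsf p\varepsilon^5\sigma .$$

The proof is in Appendix C.

### 4.2 Action-Value Estimation

Let $\mathcal T$ map loss parameters to the action-value parameters of $\bar\pi$. Its inverse is
$$(\mathcal T^{-1}x)_h=x_h-\int\bar\phi_{h+1}(s)^\top x_{h+1}\,d\mu_h(s).$$
We estimate $q_k=\mathcal T\theta_k$ by a forecast plus a correction.

**Weights.** Given a ridge $\varrho>0$, iterate $M\mapsto\hat{\mathsf E}[\phi_h\phi_h^\top/\|\phi_h\|_{M^{-1}}]+\varrho^2I$ from $I$. Stop when consecutive iterates $M^\circ,M$ satisfy $M/4\preceq M^\circ\preceq4M$. Put
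$$\lambda(\phi)=\|\phi\|_{(M^\circ)^{-1}},\qquad z(\phi)=M^{-1}\phi/\lambda(\phi).$$
Let $(M_h,z_h)$ be the result for ridge $r=\varepsilon^4/b$, and $(\bar M_h,\bar z_h)$ the result for ridge $\bar r=\varepsilon^{-3}/b$. Define
$$(\hat{\mathcal T}x)_h=x_h+\hat{\mathsf E}\Big[z_h(\phi_h)\sum_{j>h}\phi_j^\top x_j\Big].$$

**Forecast.** Hints $m_k$ are learned over all $K$ episodes by projected subgradient descent:
$$m_1=0,\qquad m_{k+1}=\mathrm{Proj}_\Theta\Big(m_k-\frac{\nabla D_k(m_k)}{4H}\Big).\tag{6}$$
Split each stage into $\rho$ blocks of $b$ episodes. Let $I(k)$ be the $b$ episodes just before the block containing $k$. Set
$$v_{k,h}\in\arg\min_{\|x\|\le3dH}\sum_{i\in I(k)}\chi_i\Big(\phi_{i,h}^\top x-\sum_{j\ge h}\big[y_{i,j}+\phi_{i,j}^\top(m_{k,j}-m_{i,j})\big]\Big)^2.\tag{7}$$

**Correction.** Define
$$\begin{gathered}\zeta_{k,h}=\chi_k\big(y_{k,h}+\bar\phi_{h+1}(s_{k,h+1})^\top v_{k,h+1}-\phi_{k,h}^\top v_{k,h}\big),\\ e_{k,h}=\zeta_{k,h}\bar z_h(\phi_{k,h}),\qquad \hat q_k=v_k+\hat{\mathcal T}e_k.\end{gathered}\tag{8}$$

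Let $\eta_k=e_k-\mathbb E_ke_k$, and define the bias $\beta_k$ by $\hat q_k=q_k+\hat{\mathcal T}\eta_k+\beta_k$. Sums involving these quantities omit warm-up episodes. We measure errors by
$$\|x\|_{L^1}=\sum_h\mathsf E|\phi_h^\top x_h|,\qquad\|x\|_{L^2}^2=\sum_h\mathsf E(\phi_h^\top x_h)^2,\qquad[x]=\|x\|_{L^1}+r\|x\|.$$

**Lemma 2.** In each stage, $\sum_k[\beta_k]^2\le\mathsf p\sigma^2/n$, and each partial sum $R$ of the $\beta_k$ satisfies $[R]\le\mathsf p\varepsilon^{13}\sigma$. At all times, with the sum taken over the epoch so far,
$$\Big[X-\mathcal T\sum_k(\theta_k+\eta_k)\Big]\le\mathsf p\varepsilon^7\sigma,\qquad\|X\|\le\mathsf p\varepsilon^3\sigma b.$$

The proof is in Appendix B.

## 5 Analysis

The main step is a bound for one run.

**Lemma 3.** A run with scale $\sigma$ and $N$ moves satisfies
$$\sum_{k\in\mathrm{run}}V_k^{\pi_k}-\min_\pi\sum_{k\in\mathrm{run}}V_k^\pi\le\underbrace{O(\iota^3dH\sigma)}_{\text{exploration and noise}}-\underbrace{\Omega(N\varepsilon\sigma)}_{\text{gain from bets}}.$$

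A run that ends after $\varepsilon^{-2}$ moves therefore has negative regret. The scale doubles only while $H\sigma^2\lesssim\mathcal W$. Together these facts give the main theorem.

**Theorem 1.** There is a universal constant $c$ with the following property. For every linear adversarial MDP and every adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Reg}(K)\le c\,\iota^3d\sqrt{H\mathcal W}+(dH\iota)^c .$$
For finite $\mathcal A$ it can be implemented with $\mathrm{poly}(d,H,K,|\mathcal A|,\log(1/\delta))$ arithmetic operations and random samples.

**Corollary 1.** Up to an additive $\mathrm{poly}(d,H,\iota)$ term, the following hold simultaneously with probability at least $1-\delta$.

1. $\mathrm{Reg}(K)=\tilde O(d\sqrt{H^3K})$.
2. $\mathrm{Reg}(K)=\tilde O(dH\sqrt{L^*})$.
3. If the transitions are deterministic, then
$$\mathrm{Reg}(K)=\tilde O\Big(\min\Big\{d\sqrt{H\min_{u\in\Theta}\textstyle\sum_kD_k(u)},\ \ d^{5/4}H\sqrt{\textstyle\sum_{k\ge2}\sum_h\|\theta_{k,h}-\theta_{k-1,h}\|}\Big\}\Big).$$

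The next result rescales the construction of Zhou et al. (2021). It shows that the leading terms of Theorem 1 and of items 1 and 2 are tight.

**Theorem 2.** Let $d\ge4$, $H\ge2$ and $d^2H\le K'\le K$. For every learner there is an instance on which $\mathcal W\le2H^2K'$ and $L^*\le HK'$ always hold, while $\mathbb E\,\mathrm{Reg}(K)\gtrsim d\sqrt{H^3K'}$.

The upper bounds are proved in Appendix A. Appendix D treats Theorem 2 and the running time.

**Discussions.** Kong et al. (2023) estimate the features of every policy in a separate exploration phase. Algorithm 1 evaluates only its current base policy, and it follows the adversary while doing so. A run uses polynomially many base policies in $d,H,\iota$, and a rarely visited direction is resolved only when an epoch lasts long enough. This is why no exploratory assumption is needed.

Two costs determine the rate. Enlarging the matrices costs about $d\sum_h\tau_h\approx dH\sigma$. The noise in the bets costs about $d\mathcal W/\sigma$, because the weights bound the influence of a sample by about $\sqrt d$ times its temporal-difference error, however rare its feature is. The costs balance at $\sigma=\sqrt{\mathcal W/H}$.

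The result has limits. The exponent $c$ is large and we have not optimized it, so the improvement in Table 1 concerns the leading term. Theorem 2 uses $2^{d-2}$ actions, so optimality refers to bounds that do not depend on $|\mathcal A|$. We do not claim that the coefficients in item 3 are optimal.

## 6 Conclusion

We showed that the regret in linear adversarial MDPs is controlled by the transition variance and the unpredictable part of the losses, with the optimal coefficient $d\sqrt H$. One polynomial-time algorithm attains this against adaptive adversaries, and with it the optimal worst-case and small-loss leading terms. Reducing the additive polynomial is a natural next problem.

## A Analysis of Algorithm 1

The logical order of the proofs is A.1, B, C, A.2.

### A.1 Conventions and concentration

We may assume $\sigma_0\le K$, since otherwise any learner has regret at most $H\sigma_0$. The clock grows by at most $\mathsf p$ per episode. Hence $d,H,\iota,1/\varepsilon$ and $\sigma$ are all $K^{O(1)}$.

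A term is *negligible* if it is at most $K^{O(1)}e^{-(\iota-1)^2/2}$. For large $c_1$ such terms are below $K^{-10}$.

**Lemma 4 (Freedman's inequality in Euclidean space; Pinelis, 1994).** Let $x_k$ be martingale differences in a Euclidean space with $\|x_k\|\le a$. For $t,v>0$,
$$\Pr\Big(\exists j:\ \Big\|\sum_{k\le j}x_k\Big\|\ge t,\ \sum_{k\le j}\mathbb E_k\|x_k\|^2\le v\Big)\le2\exp\Big(-\frac{t^2}{2v+2at/3}\Big).$$

A union bound over starting times and dyadic $v$ gives the following for all intervals of episodes.

- **(C1)** For such martingale differences, $\|\sum_kx_k\|\lesssim\sqrt{\iota\sum_k\mathbb E_k\|x_k\|^2}+\iota a$.
- **(C2)** For adapted $x_k\in[0,a]$, each of $\sum_kx_k$ and $\sum_k\mathbb E_kx_k$ is at most twice the other plus $O(\iota a)$.

Next consider a family of predictable functions $f_k$ of an episode, bounded by $a$. Suppose it has $O(d^2H)$ parameters of size $K^{O(1)}$, and that $f_k/a$ is $K^{O(1)}$-Lipschitz in them in the sup norm. Since $\mathbb E_k[\chi_kf_k]=\mathsf Ef_k$ and $\chi_k\le2$, a further union bound over a net gives:

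- **(C3)** For all parameters and all intervals within an epoch,
$$\Big|\sum_k(\chi_kf_k-\mathsf Ef_k)\Big|\le\mathsf p\Big(\sqrt{\textstyle\sum_k\mathsf Ef_k^2}+a\Big).$$
In particular, if $f\ge0$, each of $\mathsf Ef$ and $\hat{\mathsf E}f$ is at most twice the other plus $\mathsf pa/n$.

We use (C3) for the families below, normalizing by homogeneity or restricting to parameters that obey the stated bound $a$. Here $\lambda(\phi)=\|A\phi\|$ with $\|A\|,\|A^{-1}\|\le K^{O(1)}$, and $l$ is linear in $(\phi_1,\dots,\phi_H)$.

1. $\lambda(\phi_h)$, $|\phi_h^\top x|$, $(\phi_h^\top x)^2/\lambda(\phi_h)$ and $x^\top\Gamma_h(s_h)x$.
2. The product of $\phi_h^\top x/\lambda(\phi_h)$ with $l$ or with $l+F_{h+1}(s_{h+1})$.
3. The product of $\phi_h^\top x$ with $l-\sum_{j\ge h}\phi_j^\top(\theta_{k,j}-m_{k,j})$.

The objects $Q,S,B$ are fixed when the epoch starts. So $F_h$ is determined by $b$, the type of enlargement, and the parameters $X_h,\hat f_h,M_h^{-1/2},w$. It is Lipschitz in these parameters, because an enlarged perturbation has the law of $S_h^{1/2}\xi_h+\varepsilon^2\gamma w$ for an independent $\gamma\sim N(0,1)$.

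We work on the event that all uses of (C1)–(C3) succeed. It has probability at least $1-\delta$. When a conditional bound on an increment is itself derived on this event, we replace the increment by zero whenever that bound fails. This changes nothing on the event.

**Lemma 5.** In a run, $\sigma\le\tau_h\le\mathsf p\sigma$, and every enlargement has $\|w\|\le\sigma b$. There are at most $\mathsf p\varepsilon^{-4}$ epochs, each with at most $\iota$ stages. The sum of $\kappa$ over the run is $O(\iota^{5/2}dH\sigma)$.

*Proof.* The clock never exceeds $2H\sigma^2$. This bounds $\tau_h$, and by Cauchy–Schwarz the final values satisfy $\sum_h\tau_h\le2\iota^{3/2}H\sigma$.

A failed test (S) gives $\|w\|^2/(\sigma b^2)<\sigma$. A failed test (B) gives $\bar r\|w\|<\tau_h$. Both imply $\|w\|\le\sigma b$. The eigenvalues of $S_h$ and $B_h$ therefore stay in $[\sigma^2,\sigma^2(1+K^3)]$.

Each enlargement multiplies a determinant by $1+\varepsilon^4$, so each matrix is enlarged $O(d\iota\varepsilon^{-4})$ times. This bounds $\sum\kappa$. At most $\varepsilon^{-2}+2H+1$ epochs end for other reasons. Stage lengths double, which bounds their number. ∎

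### A.2 Regret

Let $X^{k-1},Z^{k-1}$ be the values of $X,Z$ just before episode $k$, and $X^k,Z^k$ their values just after it. In the next two proofs all norms and inner products are those of $\Gamma$.

**Lemma 6.** In an epoch with final value $X$,
$$\sum_k\langle X^{k-1}+Z^{k-1},\,q_k+\hat{\mathcal T}\eta_k\rangle\ge\tfrac12\|X\|^2-\tfrac32\sum_k\|\hat q_k\|^2-\mathsf p\varepsilon^5\sigma.$$

*Proof.* Expanding $\|X^k\|^2$ over the epoch gives
$$\sum_k\langle X^{k-1},\hat q_k\rangle=\tfrac12\|X\|^2-\tfrac12\sum_k\|\hat q_k\|^2.$$
Expanding $\|Z^k\|^2$ over one stage, and using $\alpha\le1/2$, gives
$$\sum_k\langle Z^{k-1},\hat q_k\rangle\ge\alpha\sum_k\|Z^{k-1}\|^2-\sum_k\|\hat q_k\|^2.$$

It remains to subtract the bias. Fix a stage with last episode $t$, and let $R^k$ be the partial sums of its $\beta_k$. The vector $W^k=X^k-Z^k$ has increments $\alpha Z^{k-1}$. Summation by parts gives
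$$\begin{aligned}\sum_k\langle X^{k-1}+Z^{k-1},\beta_k\rangle&=\langle W^t,R^t\rangle+\sum_k\langle Z^{k-1},2\beta_k-\alpha R^k\rangle\\&\le\alpha\sum_k\|Z^{k-1}\|^2+\|W^t\|\|R^t\|+\frac2\alpha\sum_k\|\beta_k\|^2+\frac\alpha2\sum_k\|R^k\|^2.\end{aligned}$$
By Lemma 2 and (16), $\sum_k\|\beta_k\|^2\le\mathsf p\varepsilon^{-8}\sigma/n$ and $\|R^k\|\le\mathsf p\varepsilon^9\sqrt\sigma$. Lemma 10 gives $\|W^t\|\lesssim\sqrt{\varepsilon\sigma}$. Since $\alpha n=\varepsilon^{-13}$, the last three terms total at most $\mathsf p\varepsilon^5\sigma$. Summing over stages proves the claim. ∎

*Proof of Lemma 3.* By Lemma 10, $H\|Y_k\|_{S^{-1}}\le1/\iota$, so the clipping in a bet has negligible effect. By (3), a bet at layer $j$ then changes the value by $-HY_{k,j}^\top\Gamma_jq_{k,j}$. Thus, up to a negligible term,
$$V_k^{\pi_k}=V_k^{\bar\pi}-\tfrac12\langle Y_k,q_k\rangle+\nu_k,\tag{9}$$
where $\nu_k$ is a martingale difference with $|\nu_k|\le\mathsf p\sqrt{\varepsilon\sigma}\,\|q_k\|\le\mathsf p$.

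The definition of $F_1$ and Lemma 2 give, over the stages of an epoch,
$$\sum_kV_k^{\bar\pi}\le U_1'(s_1)-U_1(s_1)+F_1(s_1)-\sum_{k,h}(\mathsf E\phi_h)^\top\eta_{k,h}+\mathsf p\varepsilon^7\sigma.\tag{10}$$
Since $\hat q_k=v_k+\hat{\mathcal T}e_k$, we also have
$$6\langle v_k,q_k\rangle-\tfrac32\|\hat q_k\|^2\ge3\|q_k\|^2-3\|q_k-v_k\|^2-3\|\hat{\mathcal T}e_k\|^2.$$

Combine this with (9), (10) and Lemmas 1 and 6. The bets earn $\frac\iota4\|X\|^2$, which for large $c_1$ is at least twice the term $O(\|X\|^2)$ in Lemma 1. The warm-up costs at most $\rho H\le\varepsilon^5\sigma$. So the learner's total value in the epoch is at most
$$\begin{aligned}&U_1'(s_1)-U_1(s_1)-\frac\iota8\|X\|^2+O(\kappa)+\mathsf p\varepsilon^5\sigma\\&\quad+\frac{3\iota}2\sum_k\big(\|\hat{\mathcal T}e_k\|^2+\|q_k-v_k\|^2-\|q_k\|^2\big)+\sum_k(\nu_k+\nu_k'),\end{aligned}$$
where
$$\nu_k'=\frac\iota2\langle X^{k-1}+Z^{k-1},\hat{\mathcal T}\eta_k\rangle-\sum_h(\mathsf E\phi_h)^\top\eta_{k,h}.$$
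An epoch that opens no stage satisfies the same bound with $U'=U$.

Now sum over the run. We use the variance proxies $\omega_k$ of Lemma 8, which satisfy $\sum_k\omega_k\lesssim H\sigma^2$.

- Initially $U_1(s_1)\ge-2\sqrt d\,\sigma$. By Lemma 1, the differences of $U_1$ sum to at most $\min_\pi\sum_kV_k^\pi+4H\sqrt d\,\sigma$.
- Each move has $\|X\|^2\gtrsim\varepsilon\sigma$, by Lemma 10.
- The terms $O(\kappa)+\mathsf p\varepsilon^5\sigma$ sum to $O(\iota^{5/2}dH\sigma)$, by Lemma 5.
- By Lemmas 5 and 10 and (C2), $\sum_k(\|\hat{\mathcal T}e_k\|^2+\|q_k-v_k\|^2)\lesssim\iota^2dH\sigma$.
- By (C1), $\sum_k\nu_k\le\mathsf p\sqrt{\varepsilon\sigma\sum_k\|q_k\|^2}+\mathsf p\le\sum_k\|q_k\|^2+\sigma$. The negative terms above absorb $\sum_k\|q_k\|^2$.
- Lemma 7(a) gives $|(\mathsf E\phi_h)^\top\bar z_h(\phi)|\lesssim\sqrt d$. With Lemmas 8(b) and 10 this yields $|\nu_k'|\le\mathsf p$ and $\mathbb E_k(\nu_k')^2\lesssim(\iota^4\varepsilon+1)d\omega_k$. So (C1) gives $\sum_k\nu_k'\lesssim\sqrt{\iota dH}\,\sigma$.

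Adding these bounds proves the lemma. ∎

*Proof of the regret bound in Theorem 1.* The total regret is at most the sum of the regrets of the runs. For each value of $\sigma$, every run except the last has $\varepsilon^{-2}$ moves, and hence negative regret by Lemma 3. So $\mathrm{Reg}(K)\lesssim\iota^3dH\sigma_{\max}$, where $\sigma_{\max}$ is the largest scale used.

To bound $\sigma_{\max}$, note that $D_k$ is convex with $\|\nabla D_k\|^2\le4HD_k$. For any $u_k\in\Theta$, (6) therefore gives, in Euclidean norm,
$$D_k(m_k)\le2D_k(u_k)+4H\big(\|m_k-u_k\|^2-\|m_{k+1}-u_k\|^2\big).$$
Summing over $k$,
$$\sum_kD_k(m_k)\le2\sum_kD_k(u_k)+16H\sqrt d\sum_{k\ge2}\sum_h\|u_{k,h}-u_{k-1,h}\|+4dH^2.$$
If the scale $\sigma$ is doubled, Lemma 8(d) now gives $H\sigma^2\lesssim\mathcal W+dH^2+\sigma$. As $\sigma\ge\sigma_0$, this implies $H\sigma^2\lesssim\mathcal W$. Hence $\sigma_{\max}\lesssim\sigma_0+\sqrt{\mathcal W/H}$. ∎

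*Proof of Corollary 1.* Item 1 uses $\mathcal W\le2H^2K$.

For item 2, take $u_k=0$, so that $D_k(0)\le H\sum_hy_{k,h}$. By (C2), $\mathcal W\lesssim H(L^*+\mathrm{Reg}(K))+\iota H^2$. Substitute this into Theorem 1 and solve the quadratic inequality.

For item 3, $\mathbb V_k=0$. Take $u_k$ constant, or $u_k=\theta_k$. ∎

## B Construct the Action-Value Estimators

We have
$$(\mathcal Tx)_h=x_h+\int\mathsf E\Big[\sum_{j>h}\phi_j^\top x_j\,\Big|\,s_{h+1}=s\Big]d\mu_h(s).$$
By Definition 1 and Jensen's inequality, $\mathcal T$ and $\mathcal T^{-1}$ increase each of $\|\cdot\|$, $\|\cdot\|_{L^1}$ and $\|\cdot\|_{L^2}$ by a factor of at most $\mathsf p$.

The weights are well defined. Features are nonzero because $\phi^\top\mu_h(\mathcal S)=1$. If two matrices are within a factor $t\ge1$ in the semidefinite order, their images under the iteration are within a factor $\sqrt t$. The iteration therefore stops within $O(\iota)$ steps. At that point $\lambda(\phi)$ is within a factor $2$ of $\|\phi\|_{M^{-1}}$, and
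$$\hat{\mathsf E}[z(\phi_h)\phi_h^\top]=I-\varrho^2M^{-1}.$$

**Lemma 7.** Fix a layer $h$, and let $(M,\lambda,z)$ have ridge $\varrho\in\{r,\bar r\}$.

(a) We have $\|z(\phi)\|_M\le2$, $\mathsf E\lambda(\phi_h)\lesssim d$ and $\mathsf E[(\phi_h^\top x)^2/\lambda(\phi_h)]\lesssim\|x\|_M^2$. Moreover,
$$\|x\|_{L^1}\lesssim\sqrt d\,\|x\|_M,\qquad\varrho\|x\|\le\|x\|_M\lesssim\|x\|_{L^1}+\varrho\|x\|.$$

(b) Let $f$ be linear in the features, or equal to $F_{h+1}(s_{h+1})$. Suppose $\mathsf E[f\mid s_h,a_h]=\phi_h^\top x$ and $|f|,\|x\|\le a$. Then both $\|\hat{\mathsf E}[zf]-x\|_M$ and $\|\mathsf E[zf]-x\|_M$ are at most $\mathsf p(\sqrt{\mathsf Ef^2/n}+\varrho a)$.

*Proof.* (a) The bound on $z$ and the inequality $\varrho\|x\|\le\|x\|_M$ are immediate. The definition of $M$ gives
$$\hat{\mathsf E}[(\phi_h^\top x)^2/\lambda]\le\|x\|_M^2,\qquad\hat{\mathsf E}\lambda\le4\hat{\mathsf E}[\|\phi_h\|^2_{M^{-1}}/\lambda]\le4d.$$
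Since $|\phi^\top x|\le2\lambda(\phi)\|x\|_M$, it also gives $\|x\|_M\le2\hat{\mathsf E}|\phi_h^\top x|+\varrho\|x\|$. In particular the eigenvalues of $M$ lie in $[\varrho^2,(4+\varrho)^2]$.

The three integrands are bounded by $2\|x\|_M^2/\varrho$, $2/\varrho$ and $\|x\|$. As $n\varrho\ge\varepsilon^{-22}$, (C3) transfers these inequalities to $\mathsf E$ up to constants. Cauchy–Schwarz then gives the bound on $\|x\|_{L^1}$.

(b) We have
$$\hat{\mathsf E}[zf]-x=\hat{\mathsf E}[z(f-\phi_h^\top x)]-\varrho^2M^{-1}x,\qquad\mathsf E[zf]-x=(\mathsf E-\hat{\mathsf E})[z\phi_h^\top x]-\varrho^2M^{-1}x.$$
The last term has $M$-norm at most $\varrho\|x\|$. The other terms are centred empirical means. For $\|x'\|_M=1$ we have $\langle x',z\rangle_M=\phi_h^\top x'/\lambda\in[-2,2]$, so (C3) bounds them as claimed. ∎

Define
$$\vartheta_k=m_k+\frac1b\sum_{i\in I(k)}(\theta_i-m_i),\qquad\tilde\theta_k=\theta_k-\mathcal T^{-1}v_k .$$
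Thus $\tilde\theta_k$ is the part of the loss that the forecast misses. Let $\omega_k=\omega_k'+\omega_k''$, where
$$\omega_k'=\mathsf E\Big(\sum_h|\phi_h^\top\tilde\theta_{k,h}|\Big)^2,\qquad\omega_k''=\sum_h\mathsf E\,\mathrm{Var}\big(\bar\phi_{h+1}(s_{h+1})^\top v_{k,h+1}\mid s_h,a_h\big).$$

**Lemma 8.**

(a) $\|v_k-\mathcal T\vartheta_k\|_{L^2}^2\le\mathsf p/b$.

(b) For predictable maps $\Psi_h$ into a Euclidean unit ball, $\mathbb E_k\|\sum_h\zeta_{k,h}\Psi_h(\phi_{k,h})\|^2\le4\omega_k$. In particular $\mathbb E_k\|\zeta_k\|^2\le4\omega_k$.

(c) Over a run, $\sum_k\omega_k\lesssim H\sigma^2$.

(d) The clock of a run is $O\big(\sigma+\sum_k(D_k(m_k)+\mathbb V_k(\pi_k))\big)$.

*Proof.* (a) The vector $(\mathcal T\vartheta_k)_h$ is feasible in (7). Put $x=v_{k,h}-(\mathcal T\vartheta_k)_h$. First-order optimality gives
$$\sum_{i\in I(k)}\chi_i\,\phi_{i,h}^\top x\Big(\phi_{i,h}^\top v_{k,h}-\sum_{j\ge h}\phi_{i,j}^\top(m_{k,j}+\theta_{i,j}-m_{i,j})\Big)\le0.$$
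With the parameters $x,v_k,m_k$ held fixed, the corresponding sum of expectations is $b\,\mathsf E(\phi_h^\top x)^2$. By (C3) it is at most $\mathsf p\big(\sqrt{b\,\mathsf E(\phi_h^\top x)^2}+1\big)$, which proves (a).

(b) Under $\bar\pi$, the temporal-difference error at layer $h$ is $\phi_h^\top\tilde\theta_{k,h}$ plus a transition noise. The first parts contribute a second moment of at most $\omega_k'$. The noises times $\Psi_h(\phi_h)$ are martingale differences in $h$, so they contribute at most $\omega_k''$. Splitting the square and the weight $\chi_k$ each cost a factor $2$. Orthonormal constant maps $\Psi_h$ give the special case.

(c) Write
$$\tilde\theta_k=(\theta_k-m_k)-\frac1b\sum_{i\in I(k)}(\theta_i-m_i)-\mathcal T^{-1}(v_k-\mathcal T\vartheta_k).\tag{11}$$
Let $\bar D_k=\mathsf E(\sum_h|\phi_h^\top(\theta_{k,h}-m_{k,h})|)^2$, so that $\bar D_k\le2\mathbb E_kD_k(m_k)$. By (11) and (a),
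$$\omega_k'\lesssim\bar D_k+\frac1b\sum_{i\in I(k)}\bar D_i+\frac{\mathsf p}b.$$
Each episode lies in $I(k)$ for at most two blocks. Using (C2), Lemma 5 and $\mathsf p\rho\varepsilon^{-4}\le\sigma$, we get
$$\sum_k\bar D_k+\sum_k\omega_k'\lesssim\sum_kD_k(m_k)+\sigma\lesssim H\sigma^2.\tag{12}$$
Also $\omega_k''\le\mathbb E_k\|\zeta_k\|^2$. So (C2) and the bound on the clock give $\sum_k\omega_k''\lesssim H\sigma^2$.

(d) Since $v_k=q_k-\mathcal T\tilde\theta_k$, the law of total variance gives $\omega_k''\le2\mathbb V_k(\bar\pi)+2\omega_k'$. Moreover $\mathbb V_k(\bar\pi)\le2\mathbb E_k\mathbb V_k(\pi_k)$. Combine these with (b), (C2) and the first inequality in (12). ∎

*Proof of Lemma 2.* Fix a stage, and let $\mathcal U$ have diagonal blocks $\mathsf E[\bar z_h(\phi_h)\phi_h^\top]$. Then $\mathbb E_ke_k=\mathcal U\tilde\theta_k$, so
$$\beta_k=\mathcal E\tilde\theta_k,\qquad\mathcal E=\hat{\mathcal T}(\mathcal U-I)+(\hat{\mathcal T}-\mathcal T).$$
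Lemma 7 gives
$$[(\hat{\mathcal T}-\mathcal T)x]\le\mathsf p\Big(\frac{\|x\|_{L^2}}{\sqrt n}+r\|x\|\Big),\qquad[(\mathcal U-I)x]\le\mathsf p\Big(\frac{\|x\|_{L^2}}{\sqrt n}+\bar r\|x\|\Big).$$
We have $\|x\|_{L^2}^2\le\|x\|_{L^1}\|x\|$, $nr\ge1$, $r/\bar r=\varepsilon^7$ and $n\bar r=\varepsilon^{-29}$. The first bound therefore implies
$$[\hat{\mathcal T}x]\le\mathsf p[x],\qquad[(\hat{\mathcal T}-\mathcal T)x]\le\mathsf p\varepsilon^7\|x\|_{\bar M}.\tag{13}$$
Hence $[\mathcal Ex]\le\mathsf p(\|x\|_{L^2}/\sqrt n+\bar r\|x\|)$. Since $\|\tilde\theta_k\|_{L^2}^2\le\omega_k$ and $\|\tilde\theta_k\|\le\mathsf p$,
$$\sum_k[\beta_k]^2\le\mathsf p(\sigma^2/n+n\bar r^2)\le\mathsf p\sigma^2/n.$$

In a partial sum of (11) over the stage, the first two terms telescope across blocks. At most $3b$ vectors $\theta_i-m_i$ remain, with coefficients in $[-1,1]$. By (12) and Lemma 8(a), the partial sum has $L^2$-norm at most $\mathsf p(\sigma\sqrt b+n/\sqrt b)$. Its Euclidean norm is at most $\mathsf pn$. Using $\sigma\ge\varepsilon^{-42}$,
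$$[R]\le\mathsf p\big(\sigma/\sqrt\rho+\sqrt\rho+\varepsilon^{-29}\big)\le\mathsf p\varepsilon^{13}\sigma.$$

By (C1) and Lemma 8, partial sums of $\eta_k$ in a stage have $\bar M$-norm at most $\mathsf p\sigma$. Each stage contributes $R+(\hat{\mathcal T}-\mathcal T)\sum_k\eta_k$ to $X-\mathcal T\sum_k(\theta_k+\eta_k)$. By (13), this contribution has $[\cdot]$-norm at most $\mathsf p\varepsilon^7\sigma$. That norm only decreases as $b$ grows, so summing over stages gives the third claim. Finally,
$$\|X\|\le\mathsf p\big(n+\sigma/\bar r+\varepsilon^7\sigma/r\big)\le\mathsf p\varepsilon^3\sigma b.\qquad∎$$

## C Construct the Base Policy

Define
$$\|x\|_*^2=\|x\|_\Gamma^2+\sigma\|x\|_{S^{-1}}^2,\qquad(\mathcal Jx)_h=\mathsf E[\xi_h\phi_h^\top x_h]=-S_h^{1/2}\Gamma_hx_h .$$
A vector at one layer is identified with a stacked vector that is zero elsewhere. The noise $\xi_h$ is independent of earlier steps and affects later steps only through the action. Therefore
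$$\|x\|_\Gamma^2\le\|x\|_{S^{-1}}\|\mathcal Jx\|,\qquad\mathcal J\mathcal Tx=\mathsf E\Big[\xi\sum_h\phi_h^\top x_h\Big].\tag{14}$$
Truncating a one-dimensional projection of the Gaussian at $\iota$ gives, up to a negligible multiple of $\|x\|$,
$$\|\mathcal Jx\|\le\iota\|x\|_{L^1},\qquad\|\mathcal J\mathcal Tx\|\le\iota\|x\|_{L^1}.\tag{15}$$

**Lemma 9.** At every stage opened, whether or not its tests pass, the following hold.

(a) Each of $\|x\|_\Gamma^2$ and $\|x\|_{\hat\Gamma}^2$ is at most twice the other plus $\frac1{10}\big(\sigma\|x\|_{S^{-1}}^2+\|x\|^2/(\sigma b^2)\big)$.

(b) $\sigma\|x\|_{S^{-1}}^2\lesssim\|x\|_\Gamma^2+\|x\|^2/(\sigma b^2)$.

(c) We have
$$\sqrt\sigma\,\|x\|_*\lesssim\|\mathcal Jx\|+\|x\|/b\le\mathsf p\varepsilon^{-4}[x].\tag{16}$$

*Proof.* By (3), $0\le x_h^\top\Gamma_h(s)x_h\le\|x_h\|_{S_h^{-1}}\|x_h\|$. Apply (C3) with $n=\rho b$, followed by the AM–GM inequality, to get (a).

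If $b=1$, test (S) holds because $S\succeq\sigma^2I$. If $b>1$, it held at stage $b/2$. Combining that test with (a) at the same stage gives (b).

By (b) and (14), $\|x\|_*^2\lesssim\|x\|_*\|\mathcal Jx\|/\sqrt\sigma+\|x\|^2/(\sigma b^2)$. This and (15) give (c). ∎

**Lemma 10.** The vectors $q_k$, $v_k$ and $\hat{\mathcal T}e_k$ have $\|\cdot\|_*$-norm at most $\mathsf p/\sqrt\sigma$. Also
$$\mathbb E_k\|\hat{\mathcal T}e_k\|_*^2\lesssim\frac{\iota^2d\,\omega_k}\sigma,\qquad\|q_k-v_k\|_*^2\lesssim\frac{\iota^2\omega_k+\mathsf p/b}\sigma .$$
At all times $\|X\|_*^2+\|Z\|_*^2\lesssim\varepsilon\sigma$. At a move, $\|X\|_\Gamma^2\gtrsim\varepsilon\sigma$.

*Proof.* The bounds on $q_k$, $v_k$ and $q_k-v_k=\mathcal T\tilde\theta_k$ follow from (15) and (16).

We have $\bar r\|e_k\|\le\|e_k\|_{\bar M}\le2\|\zeta_k\|$. So (13) and (16) give
$$\sqrt\sigma\,\|\hat{\mathcal T}e_k\|_*\lesssim\|\mathcal J\mathcal Te_k\|+\mathsf p\varepsilon^3\|\zeta_k\|.$$
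By (14), $\mathcal J\mathcal Te_k=\sum_h\zeta_{k,h}\,\mathsf E[\xi\phi_h^\top]\,\bar z_h(\phi_{k,h})$. The vector multiplying $\zeta_{k,h}$ has norm $O(\iota\sqrt d)$, by (15) and Lemma 7(a). Lemma 8(b) and $\|\zeta_k\|\le\mathsf p$ now give both claims about $\hat{\mathcal T}e_k$.

Lemma 2 gives $\|X\|^2/(\sigma b^2)\le\mathsf p\varepsilon^6\sigma$. After an episode that is not a move, $\|X\|_{\hat\Gamma}^2<\varepsilon\sigma$. Test (S) and Lemma 9(a) then give $\|X\|_*^2\lesssim\varepsilon\sigma$. One more increment changes $\|X\|_*$ by at most $\mathsf p/\sqrt\sigma$, so the bound also holds at a move. The vector $X-Z$ is a convex combination of earlier values of $X$, which bounds $Z$.

At a move, Lemma 9(a,b) gives $\varepsilon\sigma\lesssim\|X\|_\Gamma^2+\mathsf p\varepsilon^6\sigma$. This proves the last claim. ∎

At layer $h$, let $\mathrm{gap}(a)\ge0$ be the score (2) of action $a$ minus the minimum score. Define
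$$\Delta(x)=\max_a\big\{-\mathrm{gap}(a)-(\phi(s_h,a)-\phi_h)^\top x\big\}\in[0,2\|x\|].$$

**Lemma 11.** If $\|x\|_{S_h^{-1}}\le1/\iota$, then $\mathsf E\Delta(x)\le2\|x\|_{\Gamma_h}^2$ up to a negligible term.

*Proof.* With $G(x)=\mathsf E\,G_h(s_h,x)$ we have $\mathsf E\Delta(x)=G(0)+\nabla G(0)^\top x-G(x)$. Write $x=t_0S_h^{1/2}u$ with $\|u\|=1$ and $0\le t_0\le1/\iota$.

Integrate out $s_h$ and the part of $\xi_h$ orthogonal to $u$. This expresses $\Phi(t)=-G(tS_h^{1/2}u)$ as the convolution of the standard normal density $\varphi$ with a convex, $\|S_h\|^{1/2}$-Lipschitz function $\psi$. Hence
$$\Phi''(t)=\int\varphi(y-t)\,\psi''(dy),$$
where $\psi''$ is a nonnegative measure of mass at most $2\|S_h\|^{1/2}$.

For $|t|\le1/\iota$ and $|y|\le\iota$ we have $\varphi(y-t)\le e\,\varphi(y)$. The region $|y|>\iota$ contributes a negligible amount. So $\Phi''(t)\le e\,\Phi''(0)$ up to a negligible term. Taylor's theorem and $t_0^2\Phi''(0)=\|x\|_{\Gamma_h}^2$ finish the proof. ∎

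**Lemma 12.** At all times, $\|\sum_k\eta_{k,h}\|_{B_h^{-1}}\le1$, where the sum is over the run so far.

*Proof.* Let $B_{(k)}$ be the value of $B_h$ in episode $k$, and put $x_k=B_{(k)}^{-1/2}\eta_{k,h}$. Test (B) gives $\|e_{k,h}\|_{B_{(k)}^{-1}}\le2|\zeta_{k,h}|/\tau_h$. In particular $\|x_k\|\le\mathsf p/\sigma$.

An epoch adds at most $2\sigma^2$ to $\sum_k\zeta_{k,h}^2$, and the total over the run is at most $2H\sigma^2$. Comparison with an integral gives
$$\sum_k\zeta_{k,h}^2/\tau_h^2\le3\iota^{-3}\log(1+2H)\le\iota^{-2}.$$
By (C2), $\sum_k\mathbb E_k\|x_k\|^2\lesssim\iota^{-2}$.

The normalized sum $T_k=B_{(k)}^{-1/2}\sum_{i\le k}\eta_{i,h}$ obeys $T_k=A_kT_{k-1}+x_k$. Here $A_k$ is a predictable contraction, because $B_h$ only grows.

We dominate $T_k$ by a martingale $\tilde T_k$ in $\mathbb R^{d+1}$ that starts at zero. Suppose $\|\tilde T_{k-1}\|\ge\|T_{k-1}\|$. Choose a predictable orthogonal matrix $O_k$ and scalar $t_k$ with $\tilde T_{k-1}=O_k(A_kT_{k-1},t_k)$. Set $\tilde T_k=\tilde T_{k-1}+O_k(x_k,0)$. Then $\|\tilde T_k\|\ge\|T_k\|$, and the increment has norm $\|x_k\|$.

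By (C1), $\|\tilde T_k\|\lesssim\iota^{-1/2}+\mathsf p/\sigma$. For large $c_1,c_2$ this gives $\|T_k\|\le1$. ∎

*Proof of Lemma 1.* Let $A_h=\mathsf EF_h(s_h)$. Let $\kappa_h=\kappa$ at the enlarged layer and $\kappa_h=0$ elsewhere. We show by backward induction that
$$0\le F_h\le C_h,\qquad A_h\le(1+1/H)A_{h+1}+O(\|X_h\|_{\Gamma_h}^2+\kappa_h)+\mathsf p\varepsilon^5\sigma.\tag{17}$$
Assume (17) for all later layers. Unrolling it and using Lemmas 5 and 10 gives $A_{h+1}\lesssim\varepsilon\sigma$.

*Step 1: regression.* Let $f_h=\int F_{h+1}\,d\mu_h$. For every feature $\phi$ we have $\phi^\top f_h\in[0,C_{h+1}]$. Also $\|f_h\|\le\sqrt d\,C_{h+1}$ and $\|f_h\|_{L^1}=A_{h+1}$. By Lemma 7(b),
$$\|\hat f_h-f_h\|_{M_h}\le\mathsf p\big(\sqrt{A_{h+1}C_{h+1}/n}+rC_{h+1}\big)\le\varepsilon^5\sigma.$$
Therefore, for every feature $\phi$,
$$\phi^\top f_h+\varepsilon^6\sigma\|\phi\|_{M_h^{-1}}\le g_h(\phi)\le\phi^\top f_h+\psi_1(\phi),\qquad\psi_1(\phi):=3\varepsilon^5\sigma\|\phi\|_{M_h^{-1}}.\tag{18}$$

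*Step 2: range.* Represent an enlargement of $S_h$ by the extra perturbation $\varepsilon^2\gamma w$. Evaluate the new score at the old minimizer. Since $g_h\ge0$, $B_h'\succeq B_h$ and $\gamma$ is centred and independent, we get $F_h\ge0$. Bounding the change in the score uniformly gives
$$F_h\le2\|X_h\|+\varepsilon^6\sigma/r+C_{h+1}+\varepsilon^2\|w\|\le C_h,$$
by Lemmas 2 and 5.

*Step 3: the bonus.* Suppose $B_h$ is enlarged, and put $t=\|w\|_{\bar M_h}<\tau_h$. The choice of $w$ gives $B_h\succeq t^2\bar M_h^{-1}$. Hence
$$\|\phi\|_{B_h'}-\|\phi\|_{B_h}\le\psi_2(\phi):=\frac{\varepsilon^4(w^\top\phi)^2}{2t\|\phi\|_{\bar M_h^{-1}}}.$$
Differentiation shows that $\psi_2$ is $2\varepsilon^4\tau_h$-Lipschitz in $\|\cdot\|_{\bar M_h^{-1}}$. If $B_h$ is not enlarged, put $\psi_2=0$. By Lemma 7(a), $\mathsf E\psi_2(\phi_h)\lesssim\kappa_h$ and $\mathsf E\psi_1(\phi_h)\le\mathsf p\varepsilon^5\sigma$.

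*Step 4: the mean.* Put $\psi=\psi_1+\psi_2$ and $x=X_h-f_h+\varepsilon^2\gamma w$, with the last term present only if $S_h$ is enlarged. The new score is at least the old score plus $\phi^\top x-\psi(\phi)$. Thus
$$A_h\le A_{h+1}+\mathsf E\psi(\phi_h)+\mathsf E\max_a\big\{-\mathrm{gap}(a)-(\phi(s_h,a)-\phi_h)^\top x+\psi(\phi(s_h,a))-\psi(\phi_h)\big\}.$$

Split the gap into five equal parts, one for each term of $x$ and of $\psi$. For the Lipschitz terms use $\|y\|_{M^{-1}}\le\sqrt d\max_u|y^\top u|$, where $u$ ranges over the columns of $M^{-1/2}$. The maximum is then at most $\frac15\sum_{x'}\Delta(x')$, where $x'$ ranges over the following shifts.

- **$x'=5X_h$.** Lemma 10 gives $\|x'\|_{S^{-1}}\lesssim\sqrt\varepsilon$.
- **$x'=-5f_h$.** By (15) and (16), $\|x'\|_{S^{-1}}\le\mathsf p\varepsilon$. Then (14) and (15) give $\|x'\|_\Gamma^2\le\mathsf p\varepsilon(A_{h+1}+1)$.
- **$x'=5\varepsilon^2\gamma w$, if $S_h$ is enlarged.** Here $\|w\|_{S^{-1}}=1$. The failed test and Lemma 9(a) give $\|w\|_\Gamma^2\lesssim\sigma$, so $\|x'\|_\Gamma^2$ has mean $O(\kappa_h)$. The event $|\gamma|>\iota$ contributes a negligible amount.
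- **$x'=\pm15\varepsilon^5\sigma\sqrt d\,u$, for the columns $u$ of $M_h^{-1/2}$.** By Lemma 7(a), $\|x'\|_{L^1}\le\mathsf p\varepsilon^5\sigma$ and $\|x'\|/b\le\mathsf p\varepsilon\sigma$. So (14)–(16) give $\|x'\|_{S^{-1}}\le\mathsf p\varepsilon$ and $\|x'\|_\Gamma^2\le\mathsf p\varepsilon^6\sigma$.
- **$x'=\pm10\varepsilon^4\tau_h\sqrt d\,u$, for the columns $u$ of $\bar M_h^{-1/2}$, if $B_h$ is enlarged.** In the same way, $\|x'\|_{S^{-1}}\le\mathsf p\varepsilon^4$ and $\|x'\|_\Gamma^2\le\mathsf p\varepsilon^8\sigma$.

Lemma 11 applies to each shift. Summing the resulting bounds proves (17), with constants that do not depend on $h$. Unrolling (17) gives the stated bound on $F_1(s_1)=A_1$.

*Step 5: optimism.* By (5) and (18), the update changes $Q_h-P_hU_{h+1}$ at a feature $\phi$ by
$$\phi^\top(\mathcal T^{-1}X)_h+\phi^\top f_h-g_h(\phi)\le\phi^\top(\mathcal T^{-1}X)_h-\varepsilon^6\sigma\|\phi\|_{M_h^{-1}}\le\phi^\top\sum_{k\in\mathrm{epoch}}(\theta_{k,h}+\eta_{k,h}).$$
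The last inequality uses Lemmas 2 and 7(a).

At the start of the run, $Q_h-P_hU_{h+1}\le2\sqrt d\,\sigma$. Sum over the epochs and apply Lemma 12. Adding the nonnegative warm-up losses gives
$$Q_h'(\phi(s,a))-\|\phi(s,a)\|_{B_h'}\le\sum_k\ell_{k,h}(s,a)+P_hU_{h+1}'(s,a)+2\sqrt d\,\sigma.$$
The left side is at least $U_h'(s)$ for every action $a$, because the perturbation is centred. Taking expectations along any policy and summing over $h$ proves the first claim. ∎

## D Lower Bound and Running Time

*Proof of Theorem 2.* Let $m=d-2$, $\mathcal A=\{\pm1\}^m$ and $\epsilon=1/(64\sqrt{HK'})$, so that $m\epsilon\le1/(4H)$. There are two states: the initial state $o$ and an absorbing state $g$. The loss is $1$ at $o$ during the first $K'$ episodes, and $0$ otherwise. This gives the bounds on $\mathcal W$ and $L^*$.

For hidden vectors $\nu_h\in\{\pm1\}^m$, let $P_h(g\mid o,a)=\frac1{2H}+\epsilon\,a^\top\nu_h$. Definition 1 holds with
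$$\phi(o,a)=\Big(\tfrac1{\sqrt2},\tfrac a{\sqrt{2m}},0\Big),\qquad\phi(g,a)=(0,0,1),\qquad\theta_{k,h}=(\sqrt2,0,0)\,\mathbf 1\{k\le K'\},$$
$$\mu_h(g)=\Big(\tfrac{\sqrt2}{2H},\sqrt{2m}\,\epsilon\nu_h,1\Big),\qquad\mu_h(o)=(\sqrt2,0,1)-\mu_h(g).$$

Every policy stays at $o$ for a whole episode with probability at least $1/4$. So in the first $K'$ episodes, the optimal value of $o$ at step $h+1$ is at least $(H-h)/4$. By the performance difference identity, each coordinate with $a_j\ne\nu_{h,j}$ played at $o$ in step $h$ costs at least $\epsilon(H-h)/2$ in expected regret.

Flipping $\nu_{h,j}$ changes the law of the first $K'$ episodes by a KL divergence of at most $32H\epsilon^2K'=1/128$. By Pinsker's inequality the total variation distance is at most $1/16$. Under the two signs, the expected numbers of such mistakes therefore sum to at least $K'/4-K'/16$.

Averaging over uniform $\nu$ and summing over $h,j$ gives expected regret $\gtrsim mH^2\epsilon K'\gtrsim d\sqrt{H^3K'}$. ∎

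*Running time in Theorem 1.* Each $Q_h$ is a sum of at most $K$ explicit functions, so (2) can be minimized by enumerating the actions. To sample the tilted noise of a bet, draw $\xi_j$, keep it with probability equal to half its tilted density, and negate it otherwise. The weights and tests use standard matrix operations.

The quantities $\bar\phi_h$, $\Gamma_h$ and $F_h$ are needed only at observed states. They are Gaussian integrals with sub-Gaussian integrands of scale $K^{O(1)}$. Polynomially many samples compute all of them to accuracy $K^{-c'}$, for any fixed $c'$, with probability $1-\delta$. For large $c'$ these errors do not affect the proof:

- The error in $\hat\Gamma$, after projection onto the semidefinite cone, fits in the additive term of Lemma 9(a).
- The error in $F_{h+1}$ enters only through $\hat f_h$, and fits in Step 1 above.
- The error in $\bar\phi$ changes $\hat q_k$ and $\zeta_k$ by $K^{O(1)-c'}$. The change in $\hat q_k$ can be included in $\beta_k$, and the sums of squares change by at most $1$.

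Finally, (7) is a convex quadratic problem over a ball. Solving it to accuracy $K^{-c'}$ preserves the optimality inequality in Lemma 8(a) up to an additive $1$. Replacing $\delta$ by $\delta/2$ completes the proof. ∎
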